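# LAND USE AND MULTIMODAL TRANSPORTATION: BEST POSSIBLE FACTORS FOR THE REDUCTION TO A PURE LAND-USE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Los reduced the joint design of a land-use plan and a congested network to a pure land-use problem, assuming one mode and system-optimal flows. This article removes both assumptions. As in his model, the network is new and directed, capacities are continuous and investment costs are linear. First, with system-optimal flows and any number of modes, the reduction holds up to an explicit factor, which equals one for a single mode or for reserved lanes. Second, it holds up to other explicit factors under user equilibrium, when the modes share a congestion function but differ in road space and value of time. When travellers choose their mode, this guarantee concerns the equilibrium that the method constructs. Third, it is NP-hard to improve any of these factors, even for a given land-use plan. With BPR functions of exponent $\mu$, and with $\kappa$ measuring the disparity between modes, the three factors are of order $\kappa^{\mu/(\mu+1)^2}$ (system optimum), $\kappa^{\mu/(2\mu+1)}$ (equilibrium with fixed modes) and $\kappa^{\mu/(\mu+1)}$ (equilibrium with mode choice).

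## I INTRODUCTION

Land use determines the demand for travel, and the network determines its cost. Los (1978) showed that the two design decisions can nevertheless be separated. In his model each link has an optimal ratio of flow to capacity that does not depend on the flow. Network design is then an all-or-nothing assignment, and the joint problem becomes a land-use problem with constant travel costs. He assumed system-optimal flows and a single mode, and regarded the second assumption as the one serious limitation of the model.

Later work addressed the first assumption, for one mode and a given land-use plan. Marcotte (1986) gave worst-case bounds for several heuristics under user equilibrium. Gairing *et al.* (2017) proved the problem APX-hard. They obtained the best published guarantees known to us: $49/41$ for affine congestion functions, $1.418$ for polynomials of degree four, and $9/5$ for a class containing the convex functions. Assignment with several vehicle classes goes back to Dafermos (1972), and Lazar *et al.* (2018) bound its inefficiency for fixed capacities. We know of no worst-case guarantee for designing capacities that several modes share.

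With several modes the separation is no longer exact, because the best ratio of flow to capacity depends on the mix of traffic. This article determines the worst-case loss. Table 1 lists the factors. Here $\kappa$ is the largest ratio between two modes of road space per unit value of time, and $\gamma=\mu/(\mu+1)$.

| Flows | BPR functions with a common exponent $\mu$ | Arbitrary convex functions |
|---|---|---|
| System optimum | $\Gamma(\mu,\kappa)$ of (6), of order $\kappa^{\mu/(\mu+1)^2}$ | $\max_a\Gamma_a$, see (5) |
| Equilibrium, fixed modes | $\rho_c$ of Lemma 2, of order $\kappa^{\mu/(2\mu+1)}$ | $1/(1-e^{-\tau})$, where $\tau>0$ and $(1-\tau)e^{\tau}=1-1/\kappa$ |
| Equilibrium, mode choice | $\rho_f$ of (7), of order $\kappa^{\mu/(\mu+1)}$ | $1/(1-e^{-1/\kappa})$ |

Table 1: Factors lost in the reduction. The equilibrium rows assume M4 below and are attained up to $1+\varepsilon$.

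For one mode the first row gives Los's theorem. The other rows then give $1.126$ for affine functions, $1.281$ for BPR functions with $\mu=4$ and $1.582$ for convex functions, all below the published guarantees. The subject of this article, however, is the multimodal case.

Sections II and III treat network design with system-optimal and with equilibrium flows. Section IV deduces the joint result. Section V shows that the factors cannot be improved. Section VI discusses the assumptions and Section VII concludes.

## II The design of a multimodal network with system-optimal flows

### Mathematical formulation of the problem and assumptions

We are given a directed network with potential links $a\in A$ and a finite set of modes $k$. A land-use plan $\delta$ determines a site cost $C_\delta\ge0$ and a finite list of trip groups $i$. Group $i$ has a demand $D_i$ and a finite nonempty set of routes. A route specifies a sequence of links and a mode on each link. Route sets can thus express mode choice, transfers, access restrictions and choice among facilities. A group is *captive* if all its routes use one and the same mode.

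Let $v_{ak}$ be the flow of mode $k$ on link $a$, and let $z_a\ge0$ be the capacity. A link with $z_a=0$ is closed. A trip by mode $k$ takes $p_k>0$ units of road space, so an open link has the ratio
$$u_a=\sum_k p_kv_{ak}/z_a .$$
A user of mode $k$ pays $\sigma_{ak}(u_a)$ on it. Problem (S) is to choose capacities and route flows meeting the demands so as to minimize
$$\phi=C_\delta+\sum_{a,k}v_{ak}\,\sigma_{ak}(u_a)+\sum_a\ell_az_a. \tag{1}$$
The plan $\delta$ is fixed until Section IV.

### Assumptions implicit in this model

M1: Capacities vary continuously, and the unit prices $\ell_a$ are positive.

M2: Each $\sigma_{ak}$ is nonnegative, continuous, convex and strictly increasing on $[0,\infty)$.

M3: For constant link costs, a cheapest route of each group can be found by a shortest path algorithm, for instance in a network with one layer per mode. Operation counts treat equations in one variable as solved exactly.

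The following assumption is used only where stated.

M4: $\sigma_{ak}(u)=t_{ak}+w_k\sigma_a(u)$, with $t_{ak}\ge0$, values of time $w_k>0$, and $\sigma_a$ as in M2. Put $r_k=p_k/w_k$ and choose the unit of capacity so that $1\le r_k\le\kappa$. The *BPR case* is $\sigma_a(u)=b_au^\mu$ with a common $\mu\ge1$.

### Solution method

Following Los, we charge each trip for the capacity it uses. Its *full cost* on link $a$, and the least value of that cost, are
$$f_{ak}(u)=\sigma_{ak}(u)+\ell_ap_k/u,\qquad \theta_{ak}=\min_{u>0}f_{ak}(u). \tag{2}$$
Let $c_i(\theta)$ be the cost of a cheapest route of group $i$ under the costs $\theta_{ak}$, and put
$$\Lambda(\delta)=C_\delta+\sum_iD_i\,c_i(\theta). \tag{3}$$
A flow is an *equilibrium* if every used route has the least user cost among the open routes of its group.

**Lemma 1:** (i) In every solution, $\phi\ge C_\delta+\sum v_{ak}f_{ak}(u_a)\ge\Lambda(\delta)$, the sum being over links with flow.

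(ii) Prescribe ratios $u_a>0$ on a set $A'$ of links, and take any feasible flow within $A'$. Set $z_a=\sum_kp_kv_{ak}/u_a$ on $A'$ and close the other links. Then $\phi=C_\delta+\sum v_{ak}f_{ak}(u_a)$. If every trip takes a route that is cheapest within $A'$ for the costs $\sigma_{ak}(u_a)$, the flow is an equilibrium.

**Proof:** On a link with flow, $\ell_az_a=\sum_kv_{ak}\ell_ap_k/u_a$. This gives (i) and the value of $\phi$ in (ii). In (ii) the open links have the prescribed ratios, and closing the unused links only removes alternatives. ∎

In the BPR case it is convenient to put
$$c_a=(\ell_a/\mu)^\gamma b_a^{1-\gamma},\qquad x=b_au^\mu/c_a,\qquad h(x)=\mu x^{-1/\mu},\qquad F_r(x)=x+rh(x).$$
Then $\ell_a/u=c_ah(x)$. The function $F_r$ is convex, with minimum $X_r=(\mu+1)r^\gamma$ at $x=r^\gamma$. Hence
$$f_{ak}=t_{ak}+w_kc_aF_{r_k}(x),\qquad\theta_{ak}=t_{ak}+w_kc_aX_{r_k}. \tag{4}$$

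With $q$ ranging over probability vectors on the modes allowed on link $a$, define
$$\Gamma_a=\max_q\ \frac{\min_u\sum_kq_kf_{ak}(u)}{\sum_kq_k\theta_{ak}}. \tag{5}$$

**Theorem 1:** One all-or-nothing assignment yields a solution of (S) with $\phi\le(\max_a\Gamma_a)\Lambda(\delta)$. This solution is optimal if each link is reserved for one mode. In the BPR case, $\Gamma_a\le\Gamma(\mu,\kappa)$, where $\Gamma(\mu,1)=1$ and
$$\Gamma(\mu,\kappa)=\frac{\gamma^\gamma(1-\gamma)^{1-\gamma}(\kappa-1)}{(\kappa-\kappa^\gamma)^{1-\gamma}(\kappa^\gamma-1)^\gamma}\qquad(\kappa>1). \tag{6}$$
Equality holds on a link with $t_{ak}=0$ that admits modes with $r_k=1$ and $r_k=\kappa$.

**Proof:** Send every group along a $\theta$-cheapest route. On each used link choose $u_a$ to minimize $\sum_kv_{ak}f_{ak}(u)$. The minimum is at most $\Gamma_a\sum_kv_{ak}\theta_{ak}$, and Lemma 1(ii) gives the bound. A link with one mode has $\Gamma_a=1$.

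In the BPR case, (4) shows that the numerator of (5) is
$$\sum_kq_kt_{ak}+(\mu+1)c_a\Big(\sum_kq_kw_k\Big)\bar r^{\,\gamma},$$
where $\bar r$ is the mean of the $r_k$ with weights $q_kw_k$. If $\kappa=1$ this equals the denominator. Otherwise let $\alpha_0+\alpha_1r$ be the chord of $r^\gamma$ over $[1,\kappa]$, so that
$$\alpha_0=\frac{\kappa-\kappa^\gamma}{\kappa-1},\qquad\alpha_1=\frac{\kappa^\gamma-1}{\kappa-1}.$$
The weighted inequality of arithmetic and geometric means gives $\bar r^{\,\gamma}\le\Gamma(\mu,\kappa)(\alpha_0+\alpha_1\bar r)$. By concavity $\alpha_0+\alpha_1r_k\le r_k^\gamma$, and the bound follows.

The first of these inequalities is an equality at one value of $\bar r$. That value lies in $[1,\kappa]$, because $r^\gamma$ is below the line elsewhere. It is reached by mixing the two extreme modes, for which the second inequality is also an equality. ∎

The number (6) is the reciprocal of the generalized Kantorovich constant (see Furuta, 1998).

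## III The design of a multimodal network with equilibrium flows

### Mathematical formulation of the problem and assumptions

Problem (E) is (S) with the added constraint that the flow be an equilibrium. As in Gairing *et al.* (2017), the minimum is taken over capacities and equilibria together. We assume M4, and distinguish the *captive* problem, in which all groups are captive, from the *free* problem, in which route sets are arbitrary.

The BPR case and the case of arbitrary $\sigma_a$ are treated together. The latter is denoted by $\mu=\infty$, and there we put $h(x)=1$, $F_r(x)=x+r$ and $X_r=r$.

### Solution method

The factors are the values of a zero-sum game on the half-line. Let
$$\Pi(x,y)=\min(x,y)+\kappa h(x)\mathbf 1[x<y].$$
Thus $\Pi(x,y)$ equals $F_\kappa(x)$ if $x<y$, and $y$ otherwise. It is the full cost of a traveller with $r_k=\kappa$ who chooses selfishly between a congested link of time $x$ and an uncongested link of time $y$.

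**Lemma 2:** Let $r=1$ (captive) or $r=\kappa$ (free). There is a unique $\rho\ge1$ for which there exist a probability measure $\pi$ and a finite measure $\beta$ on $(0,X_\kappa]$ such that

(a) $\mathbb E_\pi\Pi(x,y)\le\rho y$ for all $y>0$;

(b) $\mathbb E_\pi F_r=\rho X_1$ and $\mathbb E_\pi F_\kappa\le\rho X_\kappa$;

(c) $J(x):=F_r(x)+\int\Pi(x,y)\,d\beta(y)\ \ge\ \rho\big(X_1+\int y\,d\beta\big)$ for all $x>0$.

Write $\rho_c$ and $\rho_f$ for the two values. For $\mu=\infty$ they are given in Table 1. For finite $\mu$, $\rho_c=\Theta(\kappa^{\mu/(2\mu+1)})$ as $\kappa\to\infty$, and
$$\rho_f=\begin{cases}\Big[1-\gamma\exp\Big(\dfrac1{\mu+1}-\dfrac{(\mu+1)^{1/\mu}}{\kappa}\Big)\Big]^{-1}&\text{if }\kappa^\gamma<\mu+1,\\[2mm] \kappa^\gamma&\text{otherwise.}\end{cases}\tag{7}$$

The Appendix constructs both measures.

The method below chooses the ratios first, assigns the traffic, and then builds exactly the capacity needed. Adjusting capacities so that a given flow becomes an equilibrium, and scanning a one-parameter family of designs, are ideas of Marcotte (1986). The averaging resembles the randomized analysis of rent-or-buy problems (Karlin *et al.*, 1994).

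**Theorem 2:** Assume M4 and let $\varepsilon>0$. With at most $1+4\kappa/\varepsilon$ all-or-nothing assignments one finds capacities and an equilibrium such that
$$\phi\le(1+\varepsilon)\,\rho\,\Lambda(\delta),$$
where $\rho=\rho_c$ in the captive problem and $\rho=\rho_f$ in the free problem. In the captive problem all equilibria for these capacities have the same cost.

**Proof:** For $x>0$ define
$$s_a(x)=c_ax\quad(\mu<\infty),\qquad s_a(x)=\min_{u>0}\big[\sigma_a(u)+x\ell_a/u\big]\quad(\mu=\infty),$$
and let $u_a(x)$ solve $\sigma_a(u)=s_a(x)$. The function $s_a$ is concave, increasing and differentiable, and
$$\ell_a/u_a(x)\le h(x)s_a'(x),\qquad\theta_{ak}=t_{ak}+w_ks_a(X_{r_k}). \tag{8}$$
For finite $\mu$ this follows from (4). For $\mu=\infty$ the minimizer $\bar u$ in the definition of $s_a(x)$ is unique, so $s_a'(x)=\ell_a/\bar u$. Since $s_a(x)>\sigma_a(\bar u)$, we have $u_a(x)>\bar u$. The formula for $\theta_{ak}$ is immediate.

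Let *design $x$* be the equilibrium obtained from Lemma 1(ii) with the ratios $u_a(x)$ on all links. Fix a group, and let $G(x)$ be the least user cost of its routes at these ratios. Then $G$ is nonnegative, nondecreasing and concave. Put
$$(\bar r,X)=(r_k,X_{r_k})\ \text{ for a group of mode $k$ in the captive problem},\qquad(\bar r,X)=(\kappa,X_1)\ \text{ in the free problem.}$$
By (8), $G(X)\le c_i(\theta)$.

The user cost of a route that is cheapest at $x$ touches $G$ from above at $x$. Its derivative there is therefore at most the left derivative $G'_-(x)$. By (8) and $p_k\le\bar rw_k$, the full cost of a trip in design $x$ is at most $G(x)+\bar rh(x)G'_-(x)$.

We claim that
$$\mathbb E_\pi\big[G(x)+\bar rh(x)G'_+(x)\big]\le\rho\,G(X). \tag{9}$$
Both sides are linear in $G$. Moreover $G$ is a nonnegative mixture of the constant $1$ and the functions $\min(x,y)$, $0<y\le\infty$. The constant satisfies (9) because $\rho\ge1$.

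For $G=\min(\cdot,y)$, the left side is at most $\rho y$ by (a), and it is also at most $\mathbb E_\pi F_{\bar r}$. In the free problem the latter equals $\rho X$ by (b). In the captive problem, $\mathbb E_\pi F_{\bar r}\le\rho X_{\bar r}$ holds at $\bar r=1$ and $\bar r=\kappa$ by (b). It holds in between because its left side is affine in $\bar r$ and its right side is concave. The left side of (9) is thus at most $\rho\min(X,y)$, as claimed.

Now draw $x$ from $\pi$, and let $\hat x$ be the least multiple of $\varepsilon h(X_\kappa)$ strictly greater than $x$. Since $h$ is nonincreasing and $G$ is concave,
$$G(\hat x)\le G(x)+\varepsilon h(x)G'_+(x),\qquad h(\hat x)G'_-(\hat x)\le h(x)G'_+(x).$$
By (9), the expected cost of design $\hat x$ is at most $(1+\varepsilon)\rho\Lambda(\delta)$. It suffices to try every possible $\hat x$ and keep the best. The count follows from $X_\kappa/h(X_\kappa)\le4\kappa$.

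Finally, let $v$ and $v'$ be two equilibria of a captive problem with the same capacities. Adding their equilibrium inequalities for mode $k$ gives
$$\sum_aw_k\big(\sigma_a(u_a)-\sigma_a(u'_a)\big)(v_{ak}-v'_{ak})\le0.$$
Multiplying by $r_k$ and summing over $k$ gives $\sum_az_a(\sigma_a(u_a)-\sigma_a(u'_a))(u_a-u'_a)\le0$. Hence $u=u'$ on the open links, and all user costs agree. ∎

## IV The simultaneous optimization of land use and transportation

We now minimize (1) over the plan $\delta$ as well. The costs $\theta_{ak}$ do not depend on $\delta$, so
$$\text{(D)}\qquad\min_\delta\ \Lambda(\delta)$$
is a pure land-use problem. For Los's activities and facilities it is his extension of the Koopmans–Beckmann problem, with one constant matrix of travel costs for each class of traveller.

### Solution method

1. Compute the costs $\theta_{ak}$ by (2).
2. Compute the cheapest route costs between locations.
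3. Solve (D), exactly or approximately.
4. For the plan obtained, build the network by Theorem 1 or Theorem 2.

**Theorem 3:** Suppose that step 3 solves (D) within a factor $\alpha$, and let $\phi^*$ be the optimum of the joint problem with system-optimal flows. Then step 4 yields a system-optimal design problem solution of cost at most $\alpha(\max_a\Gamma_a)\phi^*$. Under M4 it yields an equilibrium design of cost at most $(1+\varepsilon)\alpha\rho\,\phi^*$, with $\rho$ as in Theorem 2.

**Proof:** By Lemma 1(i), $\min_\delta\Lambda(\delta)\le\phi^*$, so the chosen plan has $\Lambda(\delta)\le\alpha\phi^*$. Apply Theorems 1 and 2. ∎

The joint optimum under equilibrium is at least $\phi^*$, so the second bound is also a guarantee relative to that optimum.

For $\mu=4$ and $\kappa=2,4,16$, formula (6) gives $1.010$, $1.038$ and $1.152$, while (7) gives $1.86$, $3.05$ and $9.19$. Mixed traffic thus costs little when flows are controlled, but may cost much when travellers choose their mode without paying for road space.

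## V The optimality of the factors

**Theorem 4:** Fix $\varepsilon>0$, and fix $\mu$, $\kappa$ and the link type below. Even with a single land-use plan and an acyclic network, it is NP-hard to approximate the optimal value within the following factors, whenever they exceed one.

(i) $\Gamma_0-\varepsilon$ for (S), when the costs $(\sigma_{ak},\ell_a)$ of each link are a positive multiple of a given type $(\sigma_k,\ell)$ whose constant (5) is $\Gamma_0$. In particular this holds for $\Gamma(\mu,\kappa)-\varepsilon$ in the BPR case with two modes.

(ii) $\rho_c-\varepsilon$ for the captive problem (E) and $\rho_f-\varepsilon$ for the free problem (E), with two modes. This holds in the BPR case and for $\mu=\infty$.

In each case there are also instances whose optimum is at least the stated factor times $\Lambda(\delta)$.

We use two published results.

*Label Cover* (Arora *et al.*, 1998; Raz, 1998). An instance is a bipartite graph with a map $\psi_{ii'}:[R]\to[R]$ on each edge $(i,i')$, where $[R]=\{1,\dots,R\}$. A labelling $\lambda$ of the vertices satisfies the edge if $\psi_{ii'}(\lambda_i)=\lambda_{i'}$. For every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from instances in which no labelling satisfies more than a fraction $\xi$ of the edges.

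*Expansion* (Selberg, 1965; see Lubotzky, 1994, or Bourgain and Gamburd, 2008). Let $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $L=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. There is a $c>0$ such that, for all large primes $P$ and all functions $\varphi$ of mean zero on $SL_2(\mathbb F_P)$,
$$\|\varphi-\varphi(\cdot\,U)\|^2+\|\varphi-\varphi(\cdot\,L)\|^2\ge c\|\varphi\|^2 .$$
Expanding the square shows that averaging over right translations by $1,U,L$ has norm at most $\vartheta=(1-c/9)^{1/2}<1$ on such functions.

The random partitions below follow Feige (1998); Paccagnan and Gairing (2021) use related systems for atomic congestion games. Copying a network to exclude unintended paths is familiar from Chuzhoy *et al.* (2007). Obtaining such uniqueness from free words of matrices is the idea of Margulis (1982).

**Proof of Theorem 4:** We construct an instance whose optimum is at most $Y+\varepsilon$ if the Label Cover instance is satisfiable, and at least $N-\varepsilon$ in the other case. The ratio $N/Y$ will be arbitrarily close to the factor in question. Since $\varepsilon$ is arbitrary, this suffices. The case $\mu=\infty$ is left to step 6.

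**Step 1. Cells.** A *cell* is a network of constant size with $K$ entrances and one exit. Entrance $k$ serves through trips of class $k$. The classes have intensities $d_k\ge0$ with $\sum_kd_k=K$.

A *connector* is a link of negligible cost. In (i) it is the given type multiplied by $\zeta$. In (ii) it has $\sigma_a(u)=\zeta u^\mu$, $\ell_a=\zeta$, and $t_{ak}=0$ unless stated otherwise. We take $\zeta$ inverse polynomial and so small that, at ratio $u=1$, all connectors together add at most $\varepsilon$ to the cost of any assignment, apart from their terms $t_{ak}$.

*The cell for (i).* Take a rational $q$ that nearly attains (5). Let $K$ be the number of modes, let class $k$ be captive to mode $k$, and let $d_k=Kq_k$. Connectors join all entrances to one node, and a *main link* of the given type joins that node to the exit. Put
$$N=\min_u\sum_kq_kf_k(u),\qquad Y=\sum_kq_k\theta_k .$$

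*The cell for (ii).* There is a light mode with $p=1$ and a heavy mode with $p=\kappa$, both with $w=1$. Replace the measure $\beta$ of Lemma 2 by finitely many rational atoms $y_l\in(0,X_\kappa]$ with rational masses $\beta_l$, and let $|\beta|=\sum_l\beta_l$. If the tail function of $\beta$ changes by at most $\varepsilon'$, then $J(x)$ changes by at most $\varepsilon'(X_\kappa+\kappa h(x))\le\varepsilon'(X_\kappa+\kappa)J(x)$. Thus (c) is preserved up to an arbitrarily small relative error.

The cell has $n\le K$ main links $a_1,\dots,a_n$. Link $a_k$ runs from a node $o_k$ to the exit and has $t=0$, $\sigma(u)=u^\mu$ and $\ell=\mu$. If its user cost is $x$, its full costs for the two modes are $F_1(x)$ and $F_\kappa(x)$. Put $d_k=K/n$ for $k\le n$, and $d_k=0$ otherwise.

A connector is *guarded* if it has its own group of heavy trips from its tail to its head, with demand $W=\lceil3N/\varepsilon\rceil$. It will be the only route of that group. In any solution with $\phi\le N$, a guarded connector is therefore open and has user cost at most $\varepsilon/3$.

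For each $l$ there is a *local* group, captive to the heavy mode, with demand $\beta_l$ from a new node $O_l$ to a new node $O'_l$. A *bypass* connector with $t=y_l$ joins $O_l$ to $O'_l$. Guarded connectors join $O_l$ to every $o_k$, and the exit to $O'_l$.

- In the captive problem, $n=1$. Through trips are captive to the light mode, and a connector joins entrance 1 to $o_1$. Put $\chi=1$.
- In the free problem, through trips may use either mode and may change mode only at entrances and exits. Entrance $k\le n$ is joined to $o_k$ by a light-only connector with $t=\varepsilon$. It is joined to every other $o_{k'}$ by a heavy-only guarded connector. Put $\chi=1-1/n$.

Define
$$N=\chi\inf_xJ(x)-\varepsilon(1+|\beta|),\qquad Y=X_1+\varepsilon+\sum_l\beta_ly_l+\frac nK|\beta|F_\kappa(1).$$
Take $\varepsilon$ small, $n$ large in the free problem, and then $K/n$ large. By (c), $N/Y$ is then at least $\rho$ less an arbitrarily small amount.

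**Step 2. The network.** Draw an edge $(i,i')$ of the Label Cover instance and a map $\omega:[R]\to[K]$, uniformly and independently. Call $e=(i',\omega)$ a *type*, and let $\nu$ be its law. Let $\nu_{ki\lambda}$ be its law conditional on $i$ and on $\omega(\psi_{ii'}(\lambda))=k$.

Number the pairs $(e,k)$ from $1$ to $n_0$, and put $g_{ek}=U^{2\iota}L^2$ for the pair numbered $\iota$. A *step* is a matrix $s\,g_{ek}$ with $s\in\{1,U,L\}$. Let $m$ be a constant chosen below.

A product of steps, written as a word in $U$ and $L$, determines the triples $(s,e,k)$ through its run lengths. The matrices $U$ and $L$ generate a free monoid, since the first letter of a word is determined by which row of the product dominates the other. A product of at most $m$ steps has entries at most $(12n_0+6)^m$. Choose a large prime $P$ above this bound and of polynomial size. Then distinct sequences of at most $m$ triples have distinct products in $\mathcal G=SL_2(\mathbb F_P)$.

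The *frame nodes* are the pairs $(j,g)$ with $0\le j\le m$ and $g\in\mathcal G$. For each $j\ge1$ and each $e,s,g$, insert a cell $(j,e,s,g)$ with exit $(j,g)$ and with $k$-th entrance $(j-1,\,g(sg_{ek})^{-1})$. Give it the weight $\nu(e)/(3m|\mathcal G|)$ and multiply its local demands $\beta_l$ by this weight. The weights sum to one. By the choice of $P$, at most one sequence of cells and entrances leads from one frame node to another.

For each class $k$, consider the following experiment. Draw $i$ as above and $g_0\in\mathcal G$ uniformly. For each $\lambda\in[R]$, draw $m$ independent steps $s\,g_{ek}$, with $s$ uniform and $e$ of law $\nu_{ki\lambda}$. They define a walk from $(0,g_0)$ through $m$ cells, each entered by entrance $k$. Call it *option* $\lambda$.

Each outcome of the experiment defines a through group of class $k$. Its demand is $d_k/(Km)$ times the probability of the outcome. Its origin is $(0,g_0)$, and its destination is a new node, reached by a final connector from the end of each option. Every path available to the group follows one of its options. Since $K$, $R$ and $m$ are constants, the instance has polynomial size. The site cost is zero.

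**Step 3. The satisfiable case.** Fix a satisfying labelling. Say that a cell of type $(i',\omega)$ is *owned* by class $\omega(\lambda_{i'})$. Each class owns cells of total weight $1/K$. For a through group of class $k$, option $\lambda_i$ crosses only cells owned by $k$.

Apply Lemma 1(ii). Admit all connectors inside cells, and for each through group admit only the final connector of option $\lambda_i$. Give the connectors the ratio $1$.

In (i), give each main link the ratio that is best for its owner. The total cost is at most $Y+\varepsilon$.

In (ii), a cell owned by $k\le n$ admits only the main link $a_k$, with $x=1$. The other cells admit no main link. Let every trip take a cheapest admitted route, which gives an equilibrium. A through trip has just one path and crosses each cell in the light mode, at full cost at most $X_1+\varepsilon$. A local trip costs $y_l$ in a cell without a main link. In the remaining cells, of total weight $n/K$, it costs at most $\max(y_l,F_\kappa(1))=F_\kappa(1)$. Including the connectors, the total is again at most $Y+\varepsilon$.

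Whether or not the instance is satisfiable, $\Lambda\le Y+\varepsilon$. Indeed, every option has the $\theta$-cost just used for through trips, and every local trip has its bypass.

**Step 4. The cost of one cell.** Consider any feasible solution with $\phi\le N$. For a given cell, let $Q_0$ be the full cost of its local trips per unit weight. Let $Q_k$ be the least full cost of a crossing from entrance $k$ that carries through trips, with $Q_k=\infty$ if there is none. We claim that
$$Q_0+\sum_{k:\,d_k>0}\frac{d_k}{K}Q_k\ge N. \tag{10}$$
We may suppose that these $Q_k$ are finite. In (i) the claim holds because all classes see the same ratio on the main link.

In (ii), let $x$ be the least user cost of an open main link of the cell, attained on $a_{k^*}$, and let $\hat x=x+\varepsilon$. A heavy trip on a main link of user cost $x'\in[x,\hat x]$ has full cost at least
$$x+\kappa h(\hat x)=F_\kappa(\hat x)-\varepsilon .$$

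A local trip has a route of user cost at most $x+2\varepsilon/3$. If $y_l>\hat x$, it avoids the bypass and uses a main link with $x'\le\hat x$. If $y_l\le\hat x$, its full cost is at least $\min(y_l,X_\kappa)=y_l$. Hence
$$Q_0\ge\sum_l\beta_l\Pi(\hat x,y_l)-\varepsilon|\beta| .$$

In the captive problem, $Q_1\ge F_1(x)\ge F_1(\hat x)-\varepsilon$. In the free problem, consider a class $k\le n$ with $k\ne k^*$. It has a heavy crossing of user cost at most $x+\varepsilon/3$, whereas its light crossing costs at least $x+\varepsilon$. A traveller can exchange one crossing for another without altering the rest of the route. So the class crosses in the heavy mode with $x'\le\hat x$, and $Q_k\ge F_\kappa(\hat x)-\varepsilon$.

In both problems the left side of (10) is at least $\chi J(\hat x)-\varepsilon(1+|\beta|)\ge N$.

Choose a constant $T$ with $d_kT/K\ge N$ whenever $d_k>0$, and replace $Q_k$ by $\min(Q_k,T)$ for $k\ge1$. Inequality (10) remains true.

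**Step 5. The unsatisfiable case.** Suppose that no labelling satisfies more than a fraction $\xi$ of the edges, and keep the solution of step 4. Let $\bar Q_k(e)$ be the mean of $Q_k$ over the cells of type $e$.

Fix $k,i,\lambda$. Let $g_0,\dots,g_m$ be the group elements visited by option $\lambda$, and let $Z_j\in[0,T]$ be the value of $Q_k$ in its $j$-th cell. Each $g_j$ is uniform and independent of the steps, so
$$\mathbb E\,\frac1m\sum_jZ_j=\langle\nu_{ki\lambda},\bar Q_k\rangle .$$

The transition operator $\mathcal P$ of the walk is the average over $s$ composed with an average of right translations. It therefore has norm at most $\vartheta$ on functions of mean zero. For $j<j'$, the conditional mean of $Z_{j'}$ given the walk up to time $j$ is $(\mathcal P^{j'-j-1}\varphi)(g_j)$, for some $\varphi$ with values in $[0,T]$. Thus $|\mathrm{Cov}(Z_j,Z_{j'})|\le T^2\vartheta^{j'-j-1}$, and
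$$\mathrm{Var}\Big(\frac1m\sum_jZ_j\Big)\le\frac{3T^2}{(1-\vartheta)m}.$$
The expected largest deviation among the $R$ options is consequently at most
$$\varepsilon_1=T\sqrt{3R/((1-\vartheta)m)}.$$

For the given class $k$, label each left vertex $i$ by a $\lambda_i$ minimizing $\langle\nu_{ki\lambda},\bar Q_k\rangle$. Let $q_{i'}(l)$ be the fraction of the edges at $i'$ with $\psi_{ii'}(\lambda_i)=l$. The measure $\mathbb E_i\,\nu_{ki\lambda_i}$ has density
$$K\sum_lq_{i'}(l)\,\mathbf 1[\omega(l)=k]$$
with respect to $\nu$. For fixed $i'$ this density has mean $1$ and variance $(K-1)\sum_lq_{i'}(l)^2\le K\max_lq_{i'}(l)$.

The mean of $\max_lq_{i'}(l)$ is at most $\xi$, since otherwise labelling each $i'$ by its most frequent $l$ would satisfy too many edges. The density is therefore within $\sqrt{K\xi}$ of $1$ in $L^1(\nu)$.

Every through trip pays at least the smallest of the sums $\sum_jZ_j$ over its options. The total full cost of class $k$ is thus at least
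$$\frac{d_k}K\Big(\langle\nu,\bar Q_k\rangle-T\sqrt{K\xi}-\varepsilon_1\Big).$$
Add the local trips and average (10) with the cell weights. Lemma 1(i) gives
$$\phi\ge N-T\sqrt{K\xi}-\varepsilon_1 .$$
Choose $\xi$ small, which fixes $R$, and then $m$ large. We obtain $\phi\ge N-\varepsilon$. This proves the hardness statements. Together with $\Lambda\le Y+\varepsilon$, it also proves the last assertion of the theorem.

**Step 6. Arbitrary convex functions.** Use the measure $\beta$ for $\mu=\infty$, and let $J_0\ge1$ be the infimum of the corresponding $J$. Give the main links $\sigma(u)=u^{\mu'}$ and $\ell=1$, with a large constant $\mu'\ge\kappa$, and use the same exponent on the connectors. The full costs of a main link are then $x+rx^{-1/\mu'}$ for $r=1,\kappa$. Their minima are $(\mu'+1)(r/\mu')^{\mu'/(\mu'+1)}$.

The heavy minimum is at least $\kappa\ge y_l$, so step 4 applies with $h(x)=x^{-1/\mu'}$. The resulting function $J$ is at least $J_0^{1-1/\mu'}$. For $x\le J_0$ this holds because $h(x)\ge J_0^{-1/\mu'}$, and for $x>J_0$ because $J(x)\ge x$.

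In step 3, give the admitted main links the value of $x$ that is best for the light mode. Their light cost tends to $1=X_1$ as $\mu'\to\infty$. Their heavy cost is a constant, and it enters $Y$ only with the coefficient $n|\beta|/K$. Choosing $\mu'$ large, and then $K$, makes $N/Y$ arbitrarily close to $\rho$ or larger. ∎

## VI Discussion of the assumptions of the model

M1: Linear investment costs make the charge per trip in (2) independent of the volume. Existing capacity, integer lanes and economies of scale are not covered. If capacity can be split into reserved lanes at the same unit price, each link may be replaced by one copy per mode, and the reduction for (S) is exact.

M2: A mode is described by its road space and its link costs. Transit lines and frequencies are not decision variables.

M3: Problem (D) still contains the quadratic assignment problem. Theorem 3 bounds the loss caused by the reduction, and the error of a land-use heuristic multiplies that loss. The scan in Theorem 2 takes polynomial time for fixed $\kappa$ and $\varepsilon$.

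M4: This assumption is needed for formula (6) and for the equilibrium results. With mode choice there may be several equilibria, and Theorem 2 bounds only the one it constructs.

Theorem 4 concerns general directed networks with many origins and destinations. Smaller factors may be attainable on special networks, such as planar ones.

## VII Conclusion

Los's reduction extends to several modes and, under M4, to equilibrium flows. The computation still consists of shortest paths and a single land-use problem. The loss is given by Table 1, and unless P = NP no polynomial algorithm has a smaller worst-case factor, even when land use is given.

## Bibliography

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. Journal of the ACM, 45, 501-555.

Bourgain, J. and Gamburd, A. (2008). Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. Annals of Mathematics, 167, 625-642.

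Chuzhoy, J., Guruswami, V., Khanna, S. and Talwar, K. (2007). Hardness of routing with congestion in directed graphs. Proceedings of the 39th ACM Symposium on Theory of Computing.

Dafermos, S. (1972). The traffic assignment problem for multiclass-user transportation networks. Transportation Science, 6, 73-87.

Feige, U. (1998). A threshold of ln n for approximating set cover. Journal of the ACM, 45, 634-652.

Furuta, T. (1998). Operator inequalities associated with Hölder-McCarthy and Kantorovich inequalities. Journal of Inequalities and Applications, 2, 137-148.

Gairing, M., Harks, T. and Klimm, M. (2017). Complexity and approximation of the continuous network design problem. SIAM Journal on Optimization, 27, 1554-1582.

Karlin, A., Manasse, M., McGeoch, L. and Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. Algorithmica, 11, 542-571.

Lazar, D., Coogan, S. and Pedarsani, R. (2018). Routing for traffic networks with mixed autonomy. arXiv:1809.01283.

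Los, M. (1978). A discrete-convex programming approach to the simultaneous optimization of land use and transportation. Publication # 77 (1977, revised 1978), Centre de recherche sur les transports, Université de Montréal.

Lubotzky, A. (1994). Discrete Groups, Expanding Graphs and Invariant Measures. Birkhäuser.

Marcotte, P. (1986). Network design problem with congestion effects: a case of bilevel programming. Mathematical Programming, 34, 142-162.

Margulis, G. (1982). Explicit constructions of graphs without short cycles and low density codes. Combinatorica, 2, 71-78.

Paccagnan, D. and Gairing, M. (2021). In congestion games, taxes achieve optimal approximation. arXiv:2105.07480.

Raz, R. (1998). A parallel repetition theorem. SIAM Journal on Computing, 27, 763-803.

Selberg, A. (1965). On the estimation of Fourier coefficients of modular forms. Proceedings of Symposia in Pure Mathematics, 8, 1-15.

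## Appendix

### Proof of Lemma 2

*Uniqueness.* Suppose that $(\rho,\pi)$ satisfies (a) and (b), and that $(\rho',\beta)$ satisfies (c). Integrating (c) against $\pi$ gives $\rho'\le\rho$. Exchanging the roles of two solutions gives equality.

*A degenerate case.* Let $\mu<\infty$, $r=\kappa$ and $\kappa^\gamma\ge\mu+1$. Take $\rho=\kappa^\gamma$, let $\pi$ be the unit mass at $\kappa^\gamma$, and let $\beta=0$. Conditions (b) and (c) hold because $F_\kappa(\kappa^\gamma)=\min F_\kappa=\rho X_1$. The left side of (a) equals $y$ for $y\le\kappa^\gamma$, and equals $\rho(\mu+1)\le\rho y$ for larger $y$.

*The measure $\pi$.* In the other cases let $H(x)=\int_0^xdy/(\kappa h(y))$. Thus $H(x)=x^{1/\gamma}/((\mu+1)\kappa)$ for finite $\mu$, and $H(x)=x/\kappa$ for $\mu=\infty$. For $x_0<x_1$, define $\rho$ and $\pi$ by
$$1-\frac1\rho=\frac{\kappa h(x_0)}{F_\kappa(x_0)}\,e^{H(x_0)-H(x_1)},\qquad\pi((y,\infty))=\rho\big(1-e^{H(y)-H(x_1)}\big)\quad(x_0\le y\le x_1). \tag{11}$$
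The remaining mass, $(\rho-1)x_0/(\kappa h(x_0))\ge0$, is placed at $x_0$.

The function $y\mapsto\mathbb E_\pi\Pi(x,y)$ equals $y$ up to $x_0$ and has right limit $\rho x_0$ there. On $(x_0,x_1)$ its derivative is the tail of $\pi$ plus $\kappa h(y)$ times the density of $\pi$, which is $\rho$. After $x_1$ it is constant. Hence (a) holds, with equality on $(x_0,x_1]$, and
$$\mathbb E_\pi F_\kappa=\rho x_1 .$$
Condition (b) will therefore follow from $x_1\le X_\kappa$ and $\mathbb E_\pi F_r=\rho X_1$.

*The measure $\beta$.* Define $B$ on $[x_0,x_1]$ by
$$\kappa h(x)B(x)e^{H(x)}=\int_x^{x_1}F_r'(y)e^{H(y)}\,dy .$$
Equivalently, $B(x_1)=0$ and
$$\kappa hB'=-M,\qquad\text{where }M=F_r'+F_\kappa'B. \tag{12}$$
We shall choose the endpoints so that $F_r'\ge0$ on $[x_0,\infty)$, $M\ge0$ on $[x_0,x_1]$, and either $x_0=0$ or $M(x_0)=0$. Let $\beta$ have density $-B'\ge0$ on $[x_0,x_1]$.

On this interval $J=F_r+\int_0^x\beta((y,\infty))\,dy+\kappa hB$, which is constant by (12). To the right of $x_1$, $J$ is $F_r$ plus a constant and is nondecreasing. To the left of $x_0$, $J=F_r+B(x_0)F_\kappa$ is convex, with derivative $M(x_0)=0$ at $x_0$. Thus $J$ is minimal on the support of $\pi$. By (b) and the equality in (a),
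$$\min J=\mathbb E_\pi J=\rho X_1+\rho\int y\,d\beta ,$$
which is (c). It remains to choose the endpoints.

*Case $\mu=\infty$.* Take $x_0=0$. Then $F_r'=F_\kappa'=1$, $M>0$ and $\rho=1/(1-e^{-x_1/\kappa})$. Since $\mathbb E_\pi F_r=\rho x_1-\kappa+r$, we need
$$x_1-1=(\kappa-r)(1-e^{-x_1/\kappa}).$$
The difference of the two sides is increasing and has its zero in $[1,\kappa]$. For $r=\kappa$ the zero is $x_1=1$. For $r=1$, the number $\tau=x_1/\kappa$ satisfies $(1-\tau)e^\tau=1-1/\kappa$.

*Case $\mu<\infty$, $r=\kappa$, $\kappa^\gamma<\mu+1$.* Take $x_0=\kappa^\gamma$ and $x_1=\mu+1=X_1$. Then $M=F_\kappa'(1+B)$ is nonnegative and vanishes at $x_0$. Formula (11) becomes (7).

*Case $\mu<\infty$, $r=1<\kappa$.* Write $\bar x=\kappa^\gamma$. For $x_0\in(1,\bar x)$, solve (12) with $B(x_0)=-F_1'(x_0)/F_\kappa'(x_0)>0$, so that $M(x_0)=0$. The function $\kappa hBe^H$ has derivative $-F_1'e^H$, so $B$ has a unique zero $x_1>x_0$. This zero depends continuously on $x_0$. It tends to $1$ as $x_0\downarrow1$, and to $\infty$ as $x_0\uparrow\bar x$.

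On $[x_0,x_1]$ we have
$$M'+\frac{F_\kappa'}{\kappa h}M=F_1''+F_\kappa''B>0,$$
so $M\ge0$. Moreover,
$$\frac{\mathbb E_\pi F_1}{\rho}=\frac{x_1}\kappa+\Big(1-\frac1\kappa\Big)\frac{\mathbb E_\pi x}{\rho}. \tag{13}$$
As $x_0\downarrow1$ the left side tends to $X_1/(1+\kappa\mu)<X_1$. As $x_0\uparrow\bar x$ it tends to infinity. Choose $x_0$ so that it equals $X_1$.

Suppose that $x_1>X_\kappa=(\mu+1)\bar x$. We have
$$H(X_\kappa)-H(\bar x)=(\mu+1)^{1/\mu}-\frac1{\mu+1}\ge1,$$
because $\ln(1+\mu)\ge\mu/(1+\mu)$. By convexity, $H(X_\kappa)-H(y)\ge(X_\kappa-y)/(\mu\bar x)$ on $[\bar x,X_\kappa]$. Integrating the tail in (11) gives
$$\mathbb E_\pi x/\rho\ge\bar x(1-1/e)+\mu\bar x/e\ge\bar x .$$
Then (13) exceeds $\bar x+\mu\bar x/\kappa=F_1(\bar x)\ge X_1$, a contradiction. Hence $x_1\le X_\kappa$.

*The order of $\rho_c$.* In the last case put $H_j=H(x_j)$. Then $H_0\le1-\gamma$ and $H_1\le2$. By (11),
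$$-\ln(1-1/\rho)=H_1-H_0+\ln(1+H_0/\gamma),$$
which lies between $H_1$ and $2H_1$. Thus $1/\rho=\Theta(H_1)=\Theta(x_1^{1/\gamma}/\kappa)$.

Either $x_0\ge x_1/2$, or $\pi((x_1/2,\infty))\ge\rho(1-e^{-H_1/2})$, which is bounded below by a positive constant. In both cases $\mathbb E_\pi x=\Theta(x_1)$. Since $x\le F_1(x)\le(\mu+1)x$ for $x\ge1$, condition (b) gives $\rho=\Theta(x_1)$. Therefore $\rho^{1+1/\gamma}=\Theta(\kappa)$, that is, $\rho_c=\Theta(\kappa^{\mu/(2\mu+1)})$. ∎
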